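\documentclass[aps,prx,twocolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{\vert{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}\vert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A counting proof of the trade-off between data and shots in learning to classify entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classifier trained on unknown quantum states fluctuates both because the examples are random and because each one is measured finitely many times. Banchi, Pereira and Zamboni quantified the combined effect for a swap-test classifier of separable and maximally entangled states: with $N$ examples per class, $S$ shots per kernel entry and local dimension $d$, its output is unbiased, with variance $\mathcal O(N^{-1}(S^{-1}+d^{-4})^2)$. We give a short elementary proof of this theorem. Both classes contain a state whose amplitudes all have the same modulus, which reduces the required Haar averages to counting the rearrangements of a string. The kernel estimates are uncorrelated, so their variances add. The proof uses no representation theory, Weingarten functions or large-$d$ expansion, and it gives explicit constants for every test state and every dimension.
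\end{abstract}

\maketitle

{\it Introduction}:--
Learning from quantum data consumes two resources, the number $N$ of examples and the number $S$ of measurement shots \cite{statistical,gan,romancino}. Shots are especially costly for kernel methods, where the overlaps to be estimated often shrink with the dimension while the noise of a swap test does not \cite{thanasilp}. It is therefore natural to ask how far one resource can replace the other.

Ref.~\cite{bpz} answered this question for a classifier that learns to tell separable from maximally entangled states of two $d$-level systems. Its main result, Theorem~2 there, bounds the variance of the classifier jointly in $N$, $S$ and $d$. The derivation uses Schur--Weyl duality to compute the two-copy average states, and Weingarten asymptotics \cite{collins} to control the four-copy ones. It then expands the second moment over pairs of experiments, and treats the terms from different experiments as $d$-dependent corrections, without evaluating them. Later works discuss this trade-off \cite{catak} or analyse related swap-test estimators \cite{yao}, but we know of no other proof of it. The standard results on moments of random maximally entangled states also rest on representation theory \cite{diaconis,harrow}.

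In this paper we prove the theorem by counting. The tools are old. Averaging over random phases is the classical route to Khintchine's inequality for even moments, and it has been applied to states with equal amplitudes in order to build approximate designs \cite{nakata1,nakata2}. Sorting pairs of shots by their common indices is due to Hoeffding \cite{hoeffding}. The absence of correlations between kernel entries is the analogue of the pairwise independence of the angles between random points on a sphere \cite{cai}. What we add is a choice of reference states, the Fourier matrix for the entangled class, for which phases alone give the correct power of $d$. One inequality then covers both classes and all test states, and no average state has to be computed.

{\it Problem definition}:--
Let $A$ and $B$ have dimension $d\geq2$, and let $W=U_A\otimes U_B$ with independent Haar-random factors. A random state of class $y=\pm1$ is the projector onto
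\begin{equation}
\ket{\psi^+}=W\ket{0,0},\qquad \ket{\psi^-}=W\ket\Phi,
\label{eq:states}
\end{equation}
where $\ket\Phi=d^{-1/2}\sum_{a=0}^{d-1}\ket{a,a}$. The distribution of $W$ is invariant under multiplication by a fixed local unitary on either side. Hence any member of a class can serve as its reference state in Eq.~\eqref{eq:states}, and both ensembles are invariant under local unitaries.

For $\sigma$ drawn from class $y$, set
\begin{equation}
\bar\rho^{y}=\E[\sigma^{\otimes2}],\qquad
\Delta_{yy'}=\Tr[\bar\rho^{y}\bar\rho^{y'}].
\end{equation}
The function $\rho\mapsto\E_\sigma\Tr[\rho\sigma]^2$ is invariant under local unitaries. It is thus constant on each class, and equal to its average there:
\begin{equation}
\E_\sigma\Tr[\rho\sigma]^2=\Tr[\rho^{\otimes2}\bar\rho^{y}]=\Delta_{yy'}
\quad\text{for $\rho$ in class $y'$.}
\label{eq:constant}
\end{equation}
Here and below the power is taken before the expectation.

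The two classes have reduced purities $1$ and $1/d$. On two copies of a state, the label is therefore the expectation value of
\begin{equation}
A_*=\frac{d\,({\rm SWAP}_{A_1A_2}+{\rm SWAP}_{B_1B_2})-(d+1)\openone}{d-1}.
\label{eq:exact}
\end{equation}

{\it Learning formulation}:--
The learner does not know $A_*$, and receives instead independent training states $\rho_1^y,\dots,\rho_N^y$ from each class. Following Ref.~\cite{bpz}, a test state $\rho$ is classified by estimating the sign of $\Tr[\rho^{\otimes2}B_{(2)}]$, where
\begin{equation}
B_{(2)}=2(\bar\rho^+-\bar\rho^-)-(\Delta_{++}-\Delta_{--})\openone.
\label{eq:B}
\end{equation}

A swap test \cite{buhrman} on states $\tau$ and $\sigma$ returns $x=\pm1$ with mean $F=\Tr[\tau\sigma]$. Every test uses fresh copies, so all outcomes are independent once the states are given. From $S$ outcomes, the kernel entry $F^2$ is estimated as
\begin{equation}
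\hat K(\tau,\sigma)=\binom S2^{-1}\sum_{s<t}x_sx_t.
\label{eq:K}
\end{equation}
Training measures all pairs of examples within a class, and testing measures $\rho$ against every example. The output is
\begin{align}
B_{\rm obs}=\sum_{y=\pm1}y\bigg[&\frac2N\sum_{i}\hat K(\rho,\rho_i^y)\nonumber\\
&-\binom N2^{-1}\sum_{i<j}\hat K(\rho_i^y,\rho_j^y)\bigg].
\label{eq:Bobs}
\end{align}
This is the estimator of Appendix~E of Ref.~\cite{bpz}, in its form as a sum over pairs of distinct shots. It is defined for $N,S\geq2$.

{\it Understanding errors}:--
We keep the numbering of the two theorems of Ref.~\cite{bpz}. The first motivates the choice of $B_{(2)}$ and plays no part in the proof of the second. It concerns the hinge loss of the empirical means $\hat\rho^y=N^{-1}\sum_i(\rho_i^y)^{\otimes2}$, with an $L_2$ penalty of strength $\lambda>0$,
\begin{equation}
\sum_y\max\{0,1-y\Tr[A\hat\rho^y]\}+\lambda\|A-b\openone\|_2^2,
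\label{eq:loss}
\end{equation}
minimized over Hermitian $A$ and real $b$. For large $\lambda$ the optimal offsets $b$ fill an interval, and we take its midpoint. Let $\mu=\|\bar\rho^+-\bar\rho^-\|_2^2$. For completeness, Appendix~\ref{sec:average} proves the following.

\begin{thm}\label{thm:optimal}
As $N\to\infty$, the minimizer of \eqref{eq:loss} converges almost surely to $B_{(2)}/\max\{\mu,4\lambda\}$. Moreover, $B_{(2)}=\mu A_*$ on the symmetric subspace, which contains all two-copy pure states $\ket\psi^{\otimes2}$.
\end{thm}

The main theorem describes finite $N$ and $S$. Its whole proof is in Appendices~\ref{sec:phases} and~\ref{sec:swap}.

\begin{thm}\label{thm:main}
For all $d,N,S\geq2$ and every test state $\rho$, the mean and variance of $B_{\rm obs}$ over training states and shots satisfy $\E[B_{\rm obs}]=\Tr[\rho^{\otimes2}B_{(2)}]$ and
\begin{equation}
\Var[B_{\rm obs}]\leq\frac{48}N\left(\frac1S+\frac{12}{d^4}\right)^2.
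\label{eq:main}
\end{equation}
In particular, for any distribution of test states,
\begin{equation}
\E_{\rm test}\big[\Var[B_{\rm obs}]\big]
=\mathcal O\bigg(\frac1N\Big(\frac1S+\frac1{d^4}\Big)^2\bigg).
\end{equation}
\end{thm}

If $\rho$ belongs to class $y$, Eq.~\eqref{eq:constant} gives $\E[B_{\rm obs}]=y\mu$. Since $\mu\geq d^{-4}$ (Appendix~\ref{sec:average}), Chebyshev's inequality bounds the probability of a wrong label by
\begin{equation}
\Pr[yB_{\rm obs}\leq0]\leq\frac{48}N\left(12+\frac{d^4}S\right)^2.
\end{equation}
This is the trade-off of Ref.~\cite{bpz}. Error $\epsilon$ is reached with $N$ of order $1/\epsilon$ when $S\geq d^4$, and with $NS^2$ of order $d^8/\epsilon$ when $S\leq d^4$.

{\it Discussion}:--
Each parameter in Eq.~\eqref{eq:main} enters through one elementary fact. The dimension enters through the modulus $1/d$ of the amplitudes of the reference states. The number of shots enters through the chance that two pairs of shots intersect. The number of examples enters through the squared coefficients in Eq.~\eqref{eq:Bobs}, because the covariances between different experiments vanish exactly.

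The only property of the Haar measure used for Theorem~\ref{thm:main} is its invariance, and nothing is assumed about the test state, which may be partially entangled or mixed. As in Ref.~\cite{bpz}, the bound concerns the estimator \eqref{eq:Bobs}. It does not cover support vector machines trained on a noisy kernel, whose coefficients depend on the measurement outcomes.

\appendix

\section{Twirling with local phases}\label{sec:phases}

\begin{lem}\label{lem:moments}
Let $\tau$ be any fixed state of $AB$, and draw $\sigma$ from either class. For every integer $m\geq1$,
\begin{equation}
\E\Tr[\tau\sigma]^m\leq\frac{(m!)^2}{d^{2m}}.
\end{equation}
\end{lem}

\noindent{\it Proof.}
Take as reference state $\ket\phi$ of the class
\begin{equation}
\frac1d\sum_{a,b}\ket{a,b}
\qquad\text{or}\qquad
\frac1d\sum_{a,b}e^{2\pi iab/d}\ket{a,b}.
\end{equation}
The first is a product state, and the second is $\ket\Phi$ after a Fourier transform on $B$. Then $\E\Tr[\tau\sigma]^m=\bra vR\ket v$, where
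\begin{equation}
\ket v=\ket\phi^{\otimes m},\qquad R=\E\big[(W^\dagger\tau W)^{\otimes m}\big].
\end{equation}
Label the product basis by pairs $k=(\mathbf a,\mathbf b)$ of strings of length $m$. In this basis every amplitude of $\ket v$ has modulus $d^{-m}$.

Multiplying $W$ on the right by the local unitary $\ket{a,b}\mapsto e^{i(\theta_a+\eta_b)}\ket{a,b}$ leaves $R$ unchanged, but it also multiplies $R_{kk'}$ by
\begin{equation}
\exp\Big[i\sum_{r=1}^m\big(\theta_{a'_r}-\theta_{a_r}+\eta_{b'_r}-\eta_{b_r}\big)\Big].
\end{equation}
The phases are arbitrary, so $R_{kk'}=0$ unless $\mathbf a'$ is a rearrangement of $\mathbf a$ and $\mathbf b'$ is a rearrangement of $\mathbf b$. Write $k\sim k'$ for this symmetric relation, under which each $k$ has at most $(m!)^2$ partners. Since $R$ is a density matrix, $|R_{kk'}|\leq(R_{kk}+R_{k'k'})/2$ and $\Tr R=1$. Therefore
\begin{equation}
\bra vR\ket v\leq\frac1{d^{2m}}\sum_{k\sim k'}\frac{R_{kk}+R_{k'k'}}2\leq\frac{(m!)^2}{d^{2m}},
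\end{equation}
as claimed.\hfill$\square$

\section{Swap test with single-copy states}\label{sec:swap}

\noindent{\it Proof of Theorem~\ref{thm:main}.}
Fix the test state $\rho$. Let $\hat K$ be one of the kernel estimates in Eq.~\eqref{eq:Bobs}, and let $F$ be the overlap of its two states.

{\it Mean:}
Distinct shots are independent, so $\E_{\rm shots}[\hat K]=F^2$. Now average $F^2$ over any {\it one} training state that appears in it, keeping the other state fixed. The result is already a constant. It is $\Tr[\rho^{\otimes2}\bar\rho^y]$ for $\hat K(\rho,\rho_i^y)$, and it is $\Delta_{yy}$ for $\hat K(\rho_i^y,\rho_j^y)$, by Eq.~\eqref{eq:constant}. Inserting these values in Eq.~\eqref{eq:Bobs} gives $\E[B_{\rm obs}]=\Tr[\rho^{\otimes2}B_{(2)}]$.

{\it Covariances:}
Two different estimates involve different sets of training states, so one of them, say $\hat K$, involves a training state that is absent from the other, $\hat K'$. Averaging first over the shots and then over that state, we get
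\begin{equation}
\E[\hat K\hat K']=\E[F^2F'^2]=\E[F^2]\,\E[F'^2].
\end{equation}
The estimates are therefore uncorrelated.

{\it Variance:}
For given states, $x_sx_tx_{s'}x_{t'}$ has mean $1$, $F^2$ or $F^4$ when the pairs $\{s,t\}$ and $\{s',t'\}$ share two, one or no indices, respectively. Among the terms of $\hat K^2$, the first case makes up a fraction $1/\binom S2\leq4/S^2$, and the second a fraction $2(S-2)/\binom S2\leq4/S$. Condition on the first state in $\hat K$ and apply Lemma~\ref{lem:moments} to the second, with $m=2$ and $m=4$:
\begin{equation}
\E[\hat K^2]\leq\frac4{S^2}+\frac{4\,\E[F^2]}S+\E[F^4]
\leq\left(\frac2S+\frac{24}{d^4}\right)^2.
\label{eq:second}
\end{equation}
This also bounds $\Var[\hat K]$. Finally, the squares of the coefficients in Eq.~\eqref{eq:Bobs} add up to
\begin{equation}
\frac8N+\frac4{N(N-1)}\leq\frac{12}N.
\label{eq:coeff}
\end{equation}
Variances of uncorrelated terms add, so $\Var[B_{\rm obs}]$ is at most the product of the bounds \eqref{eq:second} and \eqref{eq:coeff}. This is Eq.~\eqref{eq:main}.\hfill$\square$

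\section{Average states}\label{sec:average}

Here we bound $\mu$ and prove Theorem~\ref{thm:optimal}. Nothing in this appendix is needed for Theorem~\ref{thm:main}.

Let $Q_\pm=(\openone\pm{\rm SWAP}_{A_1A_2})(\openone\pm{\rm SWAP}_{B_1B_2})/4$. These projectors have ranks $d_\pm^2$, with $d_\pm=d(d\pm1)/2$, and their sum projects onto the symmetric subspace of the two copies. A pure state $\rho$ with reduced purity $p$ has weights
\begin{equation}
\Tr[Q_\pm\rho^{\otimes2}]=\frac{1\pm p}2.
\label{eq:weights}
\end{equation}
The symmetric and antisymmetric squares of $\mathbb C^d$ are irreducible representations of the unitary group \cite{fulton}. Hence the ranges of $Q_\pm$ are irreducible under the operators $W^{\otimes2}$, and they are inequivalent because their dimensions differ. By Schur's lemma each $\bar\rho^y$ is a combination of $Q_+$ and $Q_-$. Using Eq.~\eqref{eq:weights} with $p=1$ and $p=1/d$, we find
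\begin{align}
\bar\rho^+-\bar\rho^-&=\frac{d-1}{2d}\left(\frac{Q_+}{d_+^2}-\frac{Q_-}{d_-^2}\right),\\
\mu&=\left(\frac{d-1}{2d}\right)^2\left(\frac1{d_+^2}+\frac1{d_-^2}\right)\geq\frac1{d^4}.
\end{align}

\noindent{\it Proof of Theorem~\ref{thm:optimal}.}
On the symmetric subspace, both $B_{(2)}$ and $A_*$ are combinations of $Q_+$ and $Q_-$. By Eq.~\eqref{eq:weights}, such a combination is determined by its expectation values on the two classes. These are $y\mu$ for $B_{(2)}$ and $y$ for $A_*$, so $B_{(2)}=\mu A_*$ there.

Minimizing \eqref{eq:loss} is the standard support vector problem with two points, see also Ref.~\cite{statistical}. Put $D=\hat\rho^+-\hat\rho^-$ and $\hat\mu=\|D\|_2^2$. By the strong law of large numbers, $\hat\rho^y\to\bar\rho^y$ almost surely, so $\hat\mu\to\mu$ and we may assume $\hat\mu>0$. Let $X=A-b\openone$ and
\begin{equation}
u=\tfrac12\Tr[XD],\qquad c=b+\tfrac12\Tr[X(\hat\rho^++\hat\rho^-)],
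\end{equation}
so that $\Tr[A\hat\rho^y]=c+yu$. For fixed $X$, the sum of the hinge terms has minimum $2\max\{0,1-u\}$. It is attained exactly when $|c|\leq|1-u|$, so the midpoint is $c=0$. For fixed $u$, the Cauchy--Schwarz inequality shows that the penalty is smallest only at $X=2uD/\hat\mu$. It remains to minimize $2\max\{0,1-u\}+4\lambda u^2/\hat\mu$, which gives $u=\min\{1,\hat\mu/(4\lambda)\}$. Thus
\begin{equation}
A=\frac{2D-\big(\Tr[(\hat\rho^+)^2]-\Tr[(\hat\rho^-)^2]\big)\openone}{\max\{\hat\mu,4\lambda\}},
\end{equation}
and this converges to $B_{(2)}/\max\{\mu,4\lambda\}$.\hfill$\square$

\end{document}
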